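# The price of a robust basestock policy

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how much a single buffer loses, in worst-case cost, by using basestock levels fixed in advance instead of an optimal adaptive policy. We assume an empty initial buffer, non-speculative costs, and an adversary with integral budgets on intervals of periods. The loss is at most a factor of $2$ under upward demand bursts, and at most $\Gamma+1$ under risk budgets with total $\Gamma$. Both factors are best possible. More generally, the loss is governed by a parameter $L$ that measures how long unusually low demands can keep stock in the buffer. The worst factor is exactly $2$ when $L=1$, and lies between $L+1$ and $L+\ln L+2$ for every $L$.

## 1 Introduction

Bienstock and Özbay [BO05] compute min-max basestock levels under two models of uncertainty, *risk budgets* and *bursty demand*. In both models, an unusual demand restricts what the adversary can do afterwards. A decision maker who has just seen a burst knows that no other can follow for a while, and may stop holding safety stock. A basestock policy does not track this information. In [BO05] the basestock form is an operational requirement, and its suboptimality is acknowledged but not bounded. We ask how much the requirement can cost.

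The buffer is that of [BO05]. Let $x_t$ be the inventory at the start of period $t\in\{1,\dots,T\}$. Each period has three steps:

(a) An order $u_t\ge0$ is placed at cost $c_tu_t$, which brings the stock to $y_t=x_t+u_t$.

(b) A demand $d_t\ge 0$ arrives, and $x_{t+1}=y_t-d_t$.

(c) The holding or backlogging cost $h_tx_{t+1}^++b_t(-x_{t+1})^+$ is paid.

At the end we allow a settlement cost $-c_{T+1}x_{T+1}$; the model of [BO05] has $c_{T+1}=0$. All cost rates are nonnegative. The demand vector lies in an uncertainty set $\mathcal D$.

An *adaptive policy* chooses $u_t$ as an arbitrary function of $d_1,\dots,d_{t-1}$. Let $V^*$ be the infimum of the worst-case cost over such policies. A *basestock policy* has levels $\sigma\in\mathbb R^T$, chosen in advance, and sets $y_t=\max\{x_t,\sigma_t\}$. Let $V(\sigma)$ be its worst-case cost, and let $V^B=\inf_\sigma V(\sigma)$. The *price* of the basestock form is $V^B/V^*$.

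Except in Section 5, we make two assumptions:

**(A1)** The buffer starts empty: $x_1=0$.

**(A2)** Costs are non-speculative: $-b_t\le c_{t+1}-c_t\le h_t$ for $1\le t\le T$.

For example, stationary costs with $b\ge c$ and $c_{T+1}=0$ satisfy (A2).

### 1.1 Prior work

When $\mathcal D$ is a box, dynamic programming shows that a basestock policy is optimal. Bertsimas, Iancu and Parrilo [BIP10] prove that an affine policy is then optimal as well. Bertsimas and Thiele [BT06] brought risk budgets to inventory problems. They obtain basestock levels from a conservative linear program with static orders, which gives no guarantee relative to $V^*$. The algorithms of [BO05] optimize exactly over constant basestock levels.

Under a budget, optimal play can be found by adding the remaining budget to the state, as Mannor, Mebel and Xu [MMX12] do for Markov decision processes. Approximation guarantees under budgets are known for two-stage problems, both for affine policies [EG18] and for deterministic policies in Markov decision processes [WDM24]. For stochastic demand, Hu [H26] gives a tight $\sqrt2$ guarantee for basestock policies in a continuous-review lost-sales system. We know of no earlier bound on $V^B/V^*$ for either model of [BO05].

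Several of our tools are borrowed. The cost transformation (1), and the practice of charging future holding costs to the order that causes them, are used by Levi, Pál, Roundy and Shmoys [LPRS07]. The factor $2$ arises as in the prophet inequality [KS77, S84], by balancing the prices paid against the surplus that remains. Our prices are opportunity costs from a backward recursion, like those used by Rusmevichientong, Sumida and Topaloglu [RST20] for reusable products. Our spacing rules resemble the traffic regulators of Cruz [C91].

Here it is the *adversary* who allocates a scarce resource online. Its rewards are not independent, because the decision maker controls them and leftover stock links one period to the next. We determine when this link is harmless and how much it can cost otherwise.

### 1.2 Results in this paper

We treat both demand models as cases of a single one. For a vector $a$, write $a(I)=\sum_{t\in I}a_t$ and $a[s,t]=a_s+\dots+a_t$.

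**Definition 1.1** *We are given numbers $0\le\underline d_t\le \ell_t\le r_t\le\bar d_t$, and a family of intervals $I$ of periods with positive integer budgets $\Gamma_I$. A set $S$ of periods is* admissible *if $|S\cap I|\le\Gamma_I$ for all these intervals. A* pattern *is a vector $d$, together with an admissible set $S$, such that*
$$d_t\in\{\underline d_t,\bar d_t\}\ \text{ for } t\in S,\qquad d_t\in\{\ell_t,r_t\}\ \text{ for } t\notin S .$$
*Let $\mathcal D_0$ be the set of demand vectors of patterns. We require $\mathcal D_0\subseteq\mathcal D\subseteq\operatorname{conv}\mathcal D_0$.*

The models of [BO05] have parameters $0\le\delta_t\le\mu_t$ and fit the definition as follows.

1. *Risk budgets.* Here $d_t=\mu_t+\delta_tz_t$, with $|z_t|\le1$ and $\sum_{i\le t}|z_i|\le\Gamma_t$. We always take the $\Gamma_t$ to be integral; a zero budget is expressed by setting the affected $\delta_t$ to zero. Put $\ell_t=r_t=\mu_t$, $\underline d_t=\mu_t-\delta_t$ and $\bar d_t=\mu_t+\delta_t$. Interval matrices are totally unimodular, so $|z|$ is a convex combination of indicators of admissible sets. Attaching the signs of $z$ shows that $\mathcal D=\operatorname{conv}\mathcal D_0$. The same argument allows budgets on arbitrary intervals.

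2. *Bursty demand.* Here $d_t$ either lies in $[\ell_t,r_t]=[\mu_t-\delta_t,\mu_t+\delta_t]$ or equals a peak $P_t$, and peaks are at least $W$ periods apart. Put $\underline d_t=\min\{\ell_t,P_t\}$ and $\bar d_t=\max\{r_t,P_t\}$, and give budget $1$ to every interval of length $W$.

**Definition 1.2** *A pair of periods $s\le t$ is* live *if $\bar d_s>\underline d[s,t]$. The* drain length *is the least integer $L\ge1$ such that, for each live pair, at most $L-1$ periods $i$ with $s<i\le t$ have $\underline d_i<\ell_i$.*

A pair is live if stock that covers the largest demand of period $s$ might outlast period $t$. We have $L=1$ for bursty demand whenever $P_t\ge\mu_t-\delta_t$ for all $t$, however long stock remains in the buffer. For risk budgets, $L=1$ whenever $2\delta_t\le\mu_{t+1}-\delta_{t+1}$ for all $t<T$. If $\delta_t\le\Delta$ and $\mu_t-\delta_t\ge a$ for all $t$, with $a,\Delta>0$, then $L\le\lceil2\Delta/a\rceil$.

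Under (A1), (A2) and Definition 1.1, we prove the following.

(i) If $L=1$, then $V^B\le2V^*$ (Theorem 2.5). The constant cannot be improved in either model (Theorems 4.1 and 4.2). For bursty demand with $L=1$, levels that meet the bound can be computed in $O(T^2)$ arithmetic operations (Corollary 2.7).

(ii) For every $L$, we have $V^B\le(L+\ln L+2)V^*$ (Theorem 3.4). Under risk budgets we also have $V^B\le(\Gamma_T+1)V^*$ (Theorem 3.5).

(iii) For each integer $\Gamma\ge1$, there are risk budget instances with stationary costs and $L=\Gamma_T=\Gamma$ whose price approaches $\Gamma+1$ (Theorem 4.1). So the first bound in (ii) is asymptotically sharp, and the second is sharp.

(iv) Suppose that the data are stationary, $c_{T+1}=c$, and the budget can be spread evenly over the horizon. Then a *constant* basestock is within a factor $2$ of $V^*$, for any $L$ (Corollary 2.8).

Section 5 shows that the price is unbounded, with at most three periods, if either (A1) or (A2) is dropped.

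**Notation 1.3** *Substitute $u_t=x_{t+1}-x_t+d_t$ in the total cost. By (A1), it becomes $\sum_tg_t(y_t,d_t)$, where*
$$g_t(y,d)=\hat h_t\,(y-d)^++\beta_t(y,d),\qquad \beta_t(y,d)=\hat b_t\,(d-y)^++c_td, \tag{1}$$
*with $\hat h_t=h_t+c_t-c_{t+1}$ and $\hat b_t=b_t-c_t+c_{t+1}$. By (A2), these rates are nonnegative. The function $\beta_t$ is nonincreasing in $y$ and nondecreasing in $d$.*

We use the minimax theorem in the following form [S58]. If a continuous function on a product of two compact convex sets is convex in the first argument and concave in the second, then $\min\max=\max\min$.

Section 2 treats drain length one, and Section 3 the general problem. Section 4 gives the lower bounds, and Section 5 discusses extensions.

## 2 The problem with drain length one

In this section we replace the budgets by prices. Against an adversary who pays for exceptional periods, a basestock policy is optimal. We then choose the prices so that the real adversary can secure the value of the priced game.

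### 2.1 The decision maker's problem

Fix prices $\lambda\in\mathbb R^T_+$. The *options* in period $t$ are the pairs $(d,e)$ in
$$\{(\ell_t,0),\ (r_t,0),\ (\underline d_t,1),\ (\bar d_t,1)\}.$$
Set $J_{T+1}=0$, and define
$$G_t(y)=\max_{(d,e)}\big\{g_t(y,d)+J_{t+1}(y-d)-e\lambda_t\big\},\qquad J_t(x)=\min_{y\ge x}G_t(y). \tag{2}$$
Write $j_t=\min_xJ_t(x)$, $K_t=J_t-j_t$ and $w_t=j_t-j_{t+1}$. Thus $K_t(x)$ is the extra cost of entering period $t$ with inventory $x$, and $\sum_tw_t=j_1$.

**Lemma 2.1** *For each $t\le T$:*

*(a) $J_t$ is nondecreasing in $x$ and jointly convex in $(x,\lambda)$.*

*(b) $G_t$ has a minimizer $\sigma_t\in[\underline d_t,\bar d_t]$, and $J_t(x)=G_t(\max\{x,\sigma_t\})$. Moreover, $w_t\ge0$.*

*(c) $K_t(x)\le\hat h_t(x-\underline d_t)^++K_{t+1}(x-\underline d_t)$ for all $x$.*

*Proof.* We prove (a) and (b) by backward induction. The function $J_{t+1}$ is nondecreasing, and it is constant on $(-\infty,0]$. Hence each term of the maximum in (2) is nonincreasing for $y\le\underline d_t$ and nondecreasing for $y\ge\bar d_t$. This gives $\sigma_t$. Maxima and partial minimization preserve convexity, which gives (a) and the formula for $J_t$. An option with $e=0$ shows that $j_t\ge j_{t+1}$.

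Part (c) is clear for $x\le\sigma_t$. For $x>\sigma_t$, let $(d,e)$ attain $G_t(x)=J_t(x)$. Using the same option at $\sigma_t$ gives
$$j_t\ \ge\ \beta_t(\sigma_t,d)+j_{t+1}-e\lambda_t\ \ge\ \beta_t(x,d)+j_{t+1}-e\lambda_t .$$
Subtracting, $K_t(x)\le\hat h_t(x-d)^++K_{t+1}(x-d)$. The right side does not decrease when $d$ is replaced by $\underline d_t$. ■

Part (c) says that the adversary can collect the whole extra cost of leftover stock by playing low demands.

Let $X$ be the convex hull of the indicator vectors of admissible sets.

**Lemma 2.2** *The levels $\sigma$ of Lemma 2.1 satisfy $V(\sigma)\le j_1+\max_{p\in X}\lambda\cdot p$.*

*Proof.* Write $d\in\mathcal D$ as a convex combination of patterns $(d^k,S^k)$. Let $p\in X$ be the same combination of the indicators of the $S^k$. Run the basestock policy on $d$, so that $G_t(y_t)=J_t(x_t)$.

The function $\xi\mapsto g_t(y_t,\xi)+J_{t+1}(y_t-\xi)$ is convex. At $\xi=d^k_t$ it is at most $J_t(x_t)+\lambda_t\mathbf 1[t\in S^k]$. Therefore
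$$g_t(y_t,d_t)+J_{t+1}(x_{t+1})\le J_t(x_t)+\lambda_tp_t .$$
Sum over $t$, and use $J_1(0)=j_1$. ■

### 2.2 The adversarial problem

A *spacing rule* assigns to each $t$ an integer $n(t)$ with $t<n(t)\le T+1$, in such a way that every set $\{t_1<t_2<\cdots\}$ with $t_{k+1}\ge n(t_k)$ for all $k$ is admissible. The *prices of the rule* are
$$\lambda_t=j_{t+1}-j_{n(t)}=\sum_{t<i<n(t)}w_i . \tag{3}$$
The right side depends only on later prices, so (2) and (3) can be evaluated together, backward in time.

**Lemma 2.3** *Suppose $L=1$. Under the prices of any spacing rule, $j_1\le V^*$.*

*Proof.* Consider an adaptive policy. We may assume that it never orders up to more than $\bar d_t$. Indeed, replace its levels $y_t$ by $y'_t=\max\{x'_t,\min\{y_t,\bar d_t\}\}$, where $x'_t$ is the new inventory. By induction $\min\{y_t,\bar d_t\}\le y'_t\le y_t$, so neither term of $g_t$ increases.

The adversary calls a period *free* unless it has been blocked. In a free period $t$ it plays an option $(d,e)$ that attains $G_t(y_t)$. If $e=1$, it *blocks* the periods $i$ with $t<i<n(t)$, and plays $\ell_i$ in them. The resulting demands form a pattern. In a free period,
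$$g_t(y_t,d_t)+J_{t+1}(x_{t+1})\ge J_t(x_t)+e\lambda_t . \tag{4}$$
We claim that in a blocked period,
$$g_t(y_t,d_t)+J_{t+1}(x_{t+1})\ge J_t(x_t)-w_t . \tag{5}$$
This is equivalent to $g_t(y_t,d_t)+K_{t+1}(x_{t+1})\ge K_t(x_t)$.

If $\underline d_t=\ell_t$, the claim follows from Lemma 2.1(c) and $y_t\ge x_t$. If $\underline d_t<\ell_t$, it suffices to show $x_t\le\underline d_t$, since then $K_t(x_t)=0$. Suppose $x_t>0$, and let $s<t$ be the last period with a positive order. Since $L=1$, the pair $s,t$ is not live. Hence $x_t\le\bar d_s-\underline d[s,t-1]\le\underline d_t$, as required.

Now sum (4) and (5). By (3), each price gained cancels the terms $w_i$ of the periods blocked. The total cost is therefore at least $J_1(0)=j_1$. ■

**Lemma 2.4** *Let $p\ge0$ satisfy $p(I)\le\Gamma_I$ for every budgeted interval. Then some spacing rule has prices with $\lambda\cdot p\le j_1$.*

*Proof.* Let $n(t)$ be the first period $i>t$ with $p[t,i-1]>1$, or $T+1$ if there is none. Suppose that a budgeted interval $I$ contains $k\ge2$ periods spaced by this rule. The $k-1$ gaps between them give $\Gamma_I\ge p(I)>k-1$, so $\Gamma_I\ge k$ by integrality. The case $k\le1$ holds since $\Gamma_I\ge1$. Thus $n$ is a spacing rule.

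For a fixed period $i$, the periods $t$ with $t<i<n(t)$ are those $t<i$ with $p[t,i-1]\le1$. They form a possibly empty interval ending at $i-1$, so their total $p$-weight is at most $1$. By (3), $\lambda\cdot p\le\sum_iw_i=j_1$. ■

**Theorem 2.5** *Under (A1) and (A2), if $L=1$ then $V^B\le2V^*$.*

*Proof.* Consider $j_1(\lambda)+\lambda\cdot p$ on $[0,V^*]^T\times X$. This function is continuous, convex in $\lambda$ and linear in $p$.

For each $p$, Lemmas 2.3 and 2.4 give prices for which its value is at most $2V^*$. These prices lie in the domain, since $0\le\lambda_t\le j_1\le V^*$. By the minimax theorem, a single $\lambda$ has $j_1(\lambda)+\max_{p\in X}\lambda\cdot p\le2V^*$. Apply Lemma 2.2. ■

### 2.3 The algorithm for the bursty demand model

For bursty demand the minimax step is unnecessary.

**Algorithm 2.6** *BACKWARD PASS*

Initialize $J_{T+1}=0$ and $j_{T+1}=0$. For $t=T,\dots,1$:

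1. Set $\lambda_t=j_{t+1}-j_{\min\{t+W,\,T+1\}}$.
2. Compute $G_t$ from (2), and a minimizer $\sigma_t\in[\underline d_t,\bar d_t]$.
3. Set $j_t=G_t(\sigma_t)$ and $J_t(x)=G_t(\max\{x,\sigma_t\})$.

**Corollary 2.7** *Assume (A1) and (A2), and bursty demand with $L=1$. Algorithm 2.6 takes $O(T^2)$ arithmetic operations, and its output satisfies*
$$j_1\le V^*\le V(\sigma)\le2j_1 .$$

*Proof.* The map $n(t)=\min\{t+W,T+1\}$ is a spacing rule, so $j_1\le V^*$. If $S$ is admissible, the ranges $t<i<n(t)$ for $t\in S$ are disjoint, so $\lambda(S)\le j_1$. Lemma 2.2 gives the last inequality.

Up to additive constants, $G_t$ is the maximum of four translates of the convex piecewise-linear function $\hat h_tx^++\hat b_t(-x)^++J_{t+1}(x)$. Every slope of $G_t$ is therefore a slope of that function. It follows that $J_t$ has at most two more pieces than $J_{t+1}$. Each maximum is computed in $O(T)$ operations by merging sorted breakpoints, as in [BO05, Lemma 2.3]. ■

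### 2.4 A special case: constant basestock

**Corollary 2.8** *Assume (A1). Suppose that the cost rates and the four demand values do not depend on $t$, and that $c_{T+1}=c$. Let $k\le T$ bound the size of every admissible set, and suppose $\Gamma_I\ge k|I|/T$ for all budgeted intervals. Then, for any $L$, some constant basestock $\sigma\ge0$ has $V(\sigma)\le2V^*$.*

The condition on the budgets holds for bursty demand when $W$ divides $T$. It holds for risk budgets when $\Gamma_T\le T$ and $\Gamma_t\ge t\,\Gamma_T/T$ for all $t$.

*Proof.* Assumption (A2) is automatic. Remove the constraint $y\ge x$ from (2). Then every $K_t$ vanishes, so (4) and (5) hold without any condition on $L$. The proofs of Lemmas 2.3 and 2.4 therefore apply to the modified recursion.

Put $f_0(y)=\max\{g(y,\ell),g(y,r)\}$ and $f_1(y)=\max\{g(y,\underline d),g(y,\bar d)\}$. By convexity, $f_0\le f_1$. Taking $p_t=q=k/T$ in Lemma 2.4, we obtain
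$$2V^*\ \ge\ j_1+\lambda\cdot p\ =\ \sum_t\Big(\min_y\max\{f_0(y),f_1(y)-\lambda_t\}+q\lambda_t\Big)\ \ge\ T\min_y\big\{(1-q)f_0(y)+qf_1(y)\big\}.$$
The last minimum is attained at some $\sigma\ge0$. This constant basestock has $y_t=\sigma$ in every period. Its cost is thus convex in $d$, and is at most $(T-k)f_0(\sigma)+kf_1(\sigma)$ on every pattern. ■

## 3 The general problem

When $L>1$, the adversary may have to spend budget to keep stock in the buffer, and (5) can fail. We therefore let it plan a whole run of low demands as one move.

### 3.1 A convex bound

If $\sigma_1\ge0$, the basestock policy has $x_{t+1}=\max_{s\le t}(\sigma_s-d[s,t])$. Since $y_t\ge\sigma_t$, its cost is at most
$$C(\sigma,d)=\sum_t\Big(\hat h_t\max_{s\le t}(\sigma_s-d[s,t])^++\beta_t(\sigma_t,d_t)\Big). \tag{6}$$
This function is convex in $(\sigma,d)$. In particular, $V(\sigma)\le\max_{d\in\mathcal D_0}C(\sigma,d)$.

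For a set $A$ of periods, let $d^A_t=\underline d_t$ if $t\in A$, and $d^A_t=\ell_t$ otherwise. For $A\subseteq[s,e]$, define
$$H_{s,e,A}(y)=\sum_{t=s}^e\hat h_t\,(y-d^A[s,t])^+ .$$
Orders are nonnegative. Hence any policy with $y_s=y$ that faces the demands $d^A$ on $[s,e]$ pays at least $H_{s,e,A}(y)$ in holding cost there.

Now run the basestock policy on a pattern $(d,S)$. Cut the horizon just before each period $s$ with $x_s\le\sigma_s$; period $1$ is such a period. In the piece that starts at $s$, the inventory $x_{t+1}=\sigma_s-d[s,t]$ is nonincreasing. The periods of the piece with $x_{t+1}>0$, if there are any, thus form an interval $[s,e]$. We call it a *run*, with *low set* $A=\{t\in[s,e]:d_t<\ell_t\}\subseteq S$.

**Lemma 3.1** *The holding terms of (6) total at most the sum of $H_{s,e,A}(\sigma_s)$ over the runs. If $\sigma_s\le\bar d_s$, the low set of a run starting at $s$ has at most $L$ elements.*

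*Proof.* The first claim holds because $d\ge d^A$ on a run. For the second, $\bar d_s\ge\sigma_s>d[s,e]\ge\underline d[s,e]$, so the pair $s,e$ is live. Hence $A$ has at most $L-1$ elements other than $s$. ■

Apply the minimax theorem to $\sigma\in B=\prod_t[0,\bar d_t]$ and to probability distributions on patterns. It gives a random pattern $(d,S)$ such that
$$V^B\le\min_{\sigma\in B}\mathbf E\,C(\sigma,d). \tag{7}$$
We fix this distribution and put $p_t=\Pr(t\in S)$. Then $p(I)\le\Gamma_I$ for every budgeted interval.

### 3.2 The adversarial problem

Let $A$ be a set of at most $L$ periods. We say that $A$ *blocks* period $i$ if $A\subseteq[1,i-1]$ and some $t\in A$ satisfies
$$p[t,i-1]\ \le\ |A\cap[t,i-1]|+L-1. \tag{8}$$
The empty set blocks nothing. For $A\subseteq[1,e]$, let $n(e,A)$ be the first period after $e$ that $A$ does not block, or $T+1$ if there is none. The left side of (8) is nondecreasing in $i$, so $A$ blocks no period from $n(e,A)$ on.

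A *move* at $s$ consists of demands on an interval $[s,e]$, an exceptional set $A\subseteq[s,e]$, and a payoff function $\varphi$. There are three kinds:

(M1) Demand $r_s$, with $e=s$, $A=\emptyset$ and $\varphi=\beta_s(\cdot,r_s)$.

(M2) Demand $\bar d_s$, with $e=s$, $A=\{s\}$ and $\varphi=\beta_s(\cdot,\bar d_s)$.

(M3) Demands $d^A$ on $[s,e]$, with $\varphi=H_{s,e,A}$. Here $e\ge s$ is arbitrary, and $A\subseteq[s,e]$ is any admissible set with $|A|\le L$.

Set $v_{T+1}=0$ and
$$v_s=\min_y\ \max_{\text{moves at }s}\big\{\varphi(y)+v_{n(e,A)}\big\}. \tag{9}$$
Every payoff is nonincreasing for $y\le0$ and nondecreasing for $y\ge\bar d_s$. So (9) has a minimizer $\sigma_s\in[0,\bar d_s]$. By (M1), the differences $\omega_s=v_s-v_{s+1}$ are nonnegative.

**Lemma 3.2** $v_1\le V^*$.

*Proof.* Start at $s=1$, against any policy. The adversary observes $y_s$ and plays a move with $\varphi(y_s)+v_{n(e,A)}\ge v_s$. It then plays $\ell_i$ for $e<i<n(e,A)$, and repeats from $n(e,A)$. The policy pays at least $\varphi(y_s)$ during each move, so its total cost is at least $v_1$.

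It remains to show that the union of the exceptional sets is admissible. Fix a budgeted interval $I$, and let $A_1,\dots,A_k$ be the exceptional sets that meet it, in time order. Each is admissible, so we may assume $k\ge2$. Put $m_q=|A_q\cap I|$ and $t_q=\min(A_q\cap I)$.

For $q<k$ the set $A_q$ does not block $t_{q+1}$, and so
$$p[t_q,t_{q+1}-1]>m_q+L-1 .$$
Summing gives $\Gamma_I\ge p(I)>m_1+\dots+m_{k-1}+L-1$. Since $\Gamma_I$ is an integer and $m_k\le L$, we conclude that $\Gamma_I\ge m_1+\dots+m_k$. ■

### 3.3 Bounding the cost

**Lemma 3.3** *Let $\mathcal A$ be a random family of pairwise disjoint subsets of $S$, each of size at most $L$. For any period $i$, the expected number of members of $\mathcal A$ that block $i$ is at most $L+\ln L$.*

*Proof.* For $1\le m\le L$, let $I_m=\{t<i:\ p[t,i-1]\le m+L-1\}$. These intervals increase with $m$, and $p(I_m)\le m+L-1$. By (8), a set $A$ that blocks $i$ has $|A\cap I_m|\ge m$ for some $m\in\{1,\dots,L\}$.

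Assign to each blocking set the least such $m$, and let $\nu_m$ be the expected number of sets assigned $m$. By disjointness,
$$Q_m:=\sum_{k\le m}k\nu_k\ \le\ \mathbf E\,|S\cap I_m|\ =\ p(I_m)\ \le\ m+L-1 .$$
Summation by parts now gives
$$\sum_{m=1}^L\nu_m=\frac{Q_L}{L}+\sum_{m<L}\frac{Q_m}{m(m+1)}\ \le\ \frac{2L-1}{L}+\sum_{m<L}\frac{m+L-1}{m(m+1)}\ =\ L+\sum_{m=2}^L\frac1m\ \le\ L+\ln L.\qquad■$$

**Theorem 3.4** *Under (A1) and (A2), $V^B\le(L+\ln L+2)\,V^*$.*

*Proof.* Take the levels $\sigma\in B$ from (9). Every move at $s$ satisfies
$$\varphi(\sigma_s)\ \le\ v_s-v_{n(e,A)}\ \le\ \omega[s,e]+\sum_{i\text{ blocked by }A}\omega_i . \tag{10}$$

Consider a pattern $(d,S)$. We bound $C(\sigma,d)$ by payoffs of moves. For the term $\beta_t(\sigma_t,d_t)$, use (M1) if $d_t\le r_t$, and (M2) otherwise; in the latter case $t\in S$. For the holding terms, Lemma 3.1 lets us use one move (M3) per run.

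Apply (10) to all these moves. The terms $\omega[s,e]$ total $v_1$ over the moves of the first two kinds. They total at most $v_1$ over the runs, which are disjoint. Hence
$$C(\sigma,d)\le2v_1+\sum_i\omega_iN_i,$$
where $N_i$ counts the exceptional sets of these moves that block $i$.

The nonempty exceptional sets are singletons with $d_t>r_t$ and low sets of distinct runs. They are therefore pairwise disjoint subsets of $S$. By Lemma 3.3, $\mathbf E\,C(\sigma,d)\le(2+L+\ln L)v_1$. Now use (7) and Lemma 3.2. ■

### 3.4 A special case: the risk budgets model

**Theorem 3.5** *Under (A1), (A2) and integral risk budgets, $V^B\le(\Gamma_T+1)V^*$.*

*Proof.* Let $\pi$ be an adaptive policy with worst-case cost $U$. Let $\sigma_t$ be its stock after ordering in period $t$ when all demands are nominal. Then $\sigma_1\ge0$. We bound $C(\sigma,d)$ for a pattern $(d,S)$, using Lemma 3.1.

First take the runs with empty low set, together with the terms $\beta_t(\sigma_t,d_t)$ with $d_t\le\mu_t$. These are dominated by distinct terms of the cost of $\pi$ under nominal demand. They total at most $U$.

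A run $[s,e]$ with low set $A\ne\emptyset$ contributes at most the cost of $\pi$ under $d^A$, because $d^A$ is nominal before $s$. A term $\beta_t$ with $d_t>\mu_t$ is at most the cost of $\pi$ when only period $t$ deviates, upward. Each of these contributions is at most $U$, and there are at most $|S|\le\Gamma_T$ of them. ■

## 4 Lower bounds

The instances in this section have $x_1=0$ and all $c_t=0$, so they satisfy (A1) and (A2).

### 4.1 The risk budgets model

In the following construction, ample stock is dangerous only while the adversary has nearly its entire budget. An adaptive policy can stock up once one unit has been spent. A basestock policy cannot.

**Theorem 4.1** *For each integer $\Gamma\ge1$ and each $\epsilon>0$, there is a risk budgets instance with stationary costs, $\Gamma_t=\min\{t,\Gamma\}$ and $L=\Gamma$, whose price is at least $\Gamma+1-\epsilon$.*

*Proof.* Let $b_t=1$ and $h_t=\eta>0$. A *segment* with parameters $m\ge a>0$ has five parts, in this order:

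1. an opening period with $\mu=\delta=m$;
2. $\Gamma-1$ periods with $\mu=\delta=a$;
3. a period with known demand $2a$;
4. $M$ periods with known demand $0$;
5. a closing period with known demand $2m$.

The instance consists of $\Gamma$ *large* segments with $(m,a)=(3/2,1)$, followed by $n$ *small* segments with $(m,a)=(3/n,1/n)$. No live pair spans a closing period. The first and the $\Gamma$-th period of a segment form a live pair. Thus $L=\Gamma$.

*An adaptive policy.* At the start of a segment, let $k$ be the budget spent so far, and put $\kappa=\min\{k,1\}$. Order up to $(2+\kappa)a$ in part 1, up to $2a$ in parts 2 and 3, and up to $2m$ in part 5.

The demand in parts 1 and 2 totals at least $a\sum(1-|z_t|)\ge ak$. So at most $2a$ units enter part 3, and the segment costs nothing from then on. Holding costs over the horizon total at most $3\eta\Gamma(\Gamma+1)$. Backlogs occur only in opening periods.

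Let $z$ be the deviation in an opening period. In a large segment, the backlog is
$$\left(\tfrac32z-\tfrac12-\kappa\right)^+\le\min\{|z|,\,1-\kappa\},$$
which is at most the increase in $\kappa$ over the segment. These backlogs therefore total at most $\kappa^*$, the value of $\kappa$ after the large segments. In a small segment, the backlog is $(1+3z-\kappa)^+/n\le(1-\kappa^*+3|z|)/n$. Hence
$$V^*\le1+3\Gamma/n+3\eta\Gamma(\Gamma+1).$$

*Basestock policies.* Suppose $V(\sigma)\le\Gamma+1$. Let $y$ be the stock after ordering in some opening period, when all earlier demands are nominal. The adversary can then make all demands in parts 1 and 2 zero, at a holding cost of at least $\eta M(y-2a)^+$. Thus $y\le2a+\xi$, where $\xi=(\Gamma+1)/(\eta M)$.

Now take $z=1$ in the opening periods of the large segments, and nominal demand elsewhere. Raising demands cannot raise the stock of a basestock policy, so the bounds on $y$ still hold. Each large segment has backlog at least $1-\xi$, and each small segment at least $1/n-\xi$. Hence
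$$V^B\ge\Gamma+1-(\Gamma+n)\xi .$$
Take $n$ large, then $\eta$ small, then $M$ large. ■

### 4.2 The bursty demand model

**Theorem 4.2** *For each $W\ge2$ and each positive multiple $T$ of $W$, there is a bursty instance with stationary data and $L=1$ whose price is at least*
$$\Big(2-\frac1W\Big)\frac{T}{T+W-1}.$$

*Proof.* Let $h=1$, $b=W-1$, $\mu=T$, $\delta=0$ and $P=\mu+1$. Put $\theta=(W-1)/(2W-1)$.

An adaptive policy can order up to $\mu$ in the $W-1$ periods after a peak, and up to $\mu+\theta$ otherwise. A peak costs $(W-1)(1-\theta)=W\theta$, and the next $W-1$ periods cost nothing. Every other period costs $\theta$. So $V^*\le\theta(T+W-1)$.

Now consider basestock levels $\sigma$. If some $\sigma_t\ge2\mu$, the nominal demands already cost at least $T$. Otherwise $x_t<\mu$ in every period. The cost in period $t$ is then at least the cost of the stock $\mu+\theta_t$, where $\theta_t=(\sigma_t-\mu)^+$.

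Put peaks on a uniformly random residue class modulo $W$. The expected cost in period $t$ is at least
$$\frac{W-1}{W}\,\theta_t+\frac{W-1}{W}\,(1-\theta_t)^+\ \ge\ \frac{W-1}{W}.$$
Thus $V^B\ge T(W-1)/W$, and the result follows. ■

These instances satisfy the hypotheses of Corollaries 2.7 and 2.8, so the constant $2$ is best possible there as well.

## 5 Extensions

We show that the upper bounds do not extend to arbitrary costs or to arbitrary initial inventory. Both examples use risk budgets with $\Gamma_t=1$, the terminal price $c_{T+1}=0$, and parameters $0<\epsilon<1$ and $M>1/\epsilon$. Write $\gamma=1/(2M)$, so that $2\gamma<\epsilon$.

### 5.1 Speculative costs

**Example 5.1** Let $T=3$, $x_1=0$, and
$$\mu=(1+\epsilon,1,2),\quad\delta=(1+\epsilon,1,0),\quad c=(0,1,0),\quad b=(0,M,0),\quad h=(0,0,M).$$
The only violation of (A2) is $c_2-c_1>h_1$.

An adaptive policy can order up to $3$ in period 1, and up to $2-|z_1|$ in period 2. Its second order is $(\epsilon+(1+\epsilon)z_1-|z_1|)^+\le2\epsilon$. It has no backlog in period 2, and no final stock because $d_1+d_2\ge1$. So $V^*\le2\epsilon$.

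Suppose $V(\sigma)<1/2$. The deviations $(z_1,z_2)=(-1,0)$ force $y_1<3+\gamma$. Under $(0,1)$ we need $y_2>2-\gamma$, while $x_2<2-\epsilon+\gamma<2-\gamma$. Hence $\sigma_2>2-\gamma$. Under $(1,0)$ we have $x_2<1-\gamma$, so the second order costs more than $1$, a contradiction. The price is at least $1/(4\epsilon)$.

### 5.2 Initial inventory

**Example 5.2** Let $T=2$, $x_1=3-\epsilon$, and
$$\mu=\delta=(1,1),\quad c=(M,1),\quad b=(M,M),\quad h=(0,0).$$
These costs satisfy (A2). A single order of $\epsilon$ in period 2 shows that $V^*\le\epsilon$.

If $V(\sigma)<1/2$, the cost of the first order forces $y_1<3-\epsilon+\gamma$. As in Example 5.1, the deviations $(0,1)$ then force $\sigma_2>2-\gamma$, and under $(1,0)$ the second order costs more than $1$. So $V^B\ge1/2$, and the price is at least $1/(2\epsilon)$.

### 5.3 Remaining questions

For $L\ge2$ we have not closed the gap between $L+1$ and $L+\ln L+2$. Our proofs use the integrality of the budgets, and we make no claim for fractional budgets. Positive lead times and order capacities are also outside the model treated here.

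## References

[BIP10] D. Bertsimas, D. A. Iancu and P. A. Parrilo, Optimality of affine policies in multistage robust optimization, *Mathematics of Operations Research* **35** (2010), 363–394.

[BT06] D. Bertsimas and A. Thiele, A robust optimization approach to inventory theory, *Operations Research* **54** (2006), 150–168.

[BO05] D. Bienstock and N. Özbay, Computing robust basestock levels, CORC Report TR-2005-09, Columbia University (2005), version of January 19, 2006.

[C91] R. L. Cruz, A calculus for network delay, Part I: Network elements in isolation, *IEEE Transactions on Information Theory* **37** (1991), 114–131.

[EG18] O. El Housni and V. Goyal, On the optimality of affine policies for budgeted uncertainty sets, arXiv:1807.00163 (2018).

[H26] M. Hu, A tight $\sqrt2$ guarantee for base stock and a 1.6 guarantee for $(r,Q)$ policies in continuous-review lost-sales inventory systems, arXiv:2610.34576 (2026).

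[KS77] U. Krengel and L. Sucheston, Semiamarts and finite values, *Bulletin of the American Mathematical Society* **83** (1977), 745–747.

[LPRS07] R. Levi, M. Pál, R. O. Roundy and D. B. Shmoys, Approximation algorithms for stochastic inventory control models, *Mathematics of Operations Research* **32** (2007), 284–302.

[MMX12] S. Mannor, O. Mebel and H. Xu, Lightning does not strike twice: Robust MDPs with coupled uncertainty, arXiv:1206.4643 (2012).

[RST20] P. Rusmevichientong, M. Sumida and H. Topaloglu, Dynamic assortment optimization for reusable products with random usage durations, *Management Science* **66** (2020), 2820–2844.

[S84] E. Samuel-Cahn, Comparison of threshold stop rules and maximum for independent nonnegative random variables, *Annals of Probability* **12** (1984), 1213–1216.

[S58] M. Sion, On general minimax theorems, *Pacific Journal of Mathematics* **8** (1958), 171–176.

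[WDM24] F. Wu, E. Demeulemeester and J. Matuschke, Robust deterministic policies for Markov decision processes under budgeted uncertainty, arXiv:2412.12879 (2024).
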